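# Paying once for pattern length in private itemset mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bhaskar, Laxman, Smith and Thakurta showed how to release the $K$ most frequent itemsets of length $\ell$ over $m$ items under differential privacy. At constant accuracy their algorithms need about $K\ell\log m$ transactions. Under $(\epsilon,\delta)$-differential privacy, advanced composition lowers this to about $\sqrt K\,\ell\log m$, which is optimal for selecting among $\binom m\ell$ unrelated counts. Itemset counts, however, are related. Must the length of the patterns multiply the cost of the list?

We show that it need not. At constant accuracy, about $(\ell+\sqrt K)\log m$ transactions are necessary and sufficient under $(\epsilon,\delta)$-differential privacy, whereas the product $K\ell\log m$ is necessary when $\delta=0$. The algorithm rests on a property of every transaction data set: either the frequent itemsets are few, with an exponent independent of $\ell$, or $K$ nearly frequent itemsets are connected by single-item swaps. For long itemsets over polynomially large alphabets, our upper and lower bounds also match in the accuracy, the privacy parameters and the $K$-th largest frequency.

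## 1. INTRODUCTION

A *transaction* is a subset of an alphabet of $m$ items. The *frequency* of a set of items is the fraction of the $n$ transactions in a data set that contain it. In top-$K$ frequent itemset mining (FIM), one fixes a length $\ell$ and seeks the $K$ most frequent sets of that length. Throughout, *itemset* means a set of exactly $\ell$ items, $U=\binom m\ell$ is the number of itemsets, and $f_K$ is the $K$-th largest frequency.

Bhaskar et al. [3] introduced the differentially private version of this problem. They ask for $K$ itemsets that include everything above $f_K+\gamma$ and nothing below $f_K-\gamma$. Their first algorithm makes $K$ private selections from all $U$ itemsets, and each selection pays for $\log U\approx\ell\log m$. Later algorithms improve the way these $K$ costs add up [9, 11, 18], but their worst-case bounds keep the factor $\log U$. For arbitrary counts this cannot be avoided [22].

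Itemset counts are far from arbitrary. A transaction that contains two itemsets also contains every itemset assembled from their items. We ask whether this allows a private algorithm to pay for the length $\ell$ once, instead of once per selection.

### 1.1 Contributions

Let $\Lambda=\min\{K,\ln(2/\delta)\}$. The table gives the number of transactions needed for a small constant error $\gamma$ and constant failure probability. It assumes that $m$ is at least a fixed power of $2K\ell$, and that $m^{-O(1)}\le\delta\le\epsilon^2/(CK)$ for a large constant $C$.

| Privacy | Transactions | Source |
|---|---|---|
| $\epsilon$ | $\Theta(K\ell\log m/\epsilon)$ | [3] and Theorem 5 |
| $(\epsilon,\delta)$, earlier | $O(\sqrt{K\Lambda}\;\ell\log m/\epsilon)$ | [3] with [11] |
| $(\epsilon,\delta)$, this paper | $\Theta((\ell+\sqrt{K\Lambda})\log m/\epsilon)$ | Theorems 2–4 |

For example, when $K=\ell^2$ the requirement falls from $\tilde O(\ell^2/\epsilon)$ to $\tilde O(\ell/\epsilon)$.

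**Evaluating Utility.** Put $H(x)=x\ln(e/x)$, which increases from $0$ to $1$ on $[0,1]$. Consider data sets with $f_K\le\phi$, and let $\gamma\le\phi$. If $K$, $1/\delta$ and the inverse failure probability are polynomial in $m$, our algorithm meets the utility criterion of [3] with

$$n=O\!\left(\frac{\log m}{\epsilon\gamma}\left(\ell+\sqrt{K\Lambda}\,\min\left\{\ell,\frac{H(\phi)}{\gamma}\right\}\right)\right).$$

Taking $\phi=1$ covers all data sets. We assume no gap between frequencies and no bound on transaction length.

**Evaluating Optimality.** We prove a lower bound of the same form, with $\sqrt\ell$ in place of $\ell$ inside the minimum. The two bounds agree up to a constant when $\ell\ge(H(\phi)/\gamma)^2$, when $\gamma$ is constant, and when $\ell$ is constant. In the remaining range they differ by a factor of at most $O(\sqrt\ell)$.

**Evaluating Efficiency.** As in [3], a non-private miner first lists the itemsets above a threshold slightly below $f_K$. The remaining work is polynomial in the length of that list, $m$ and $n$.

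**Techniques.** Selection is known to be cheap when few candidates lie near the top [7, 9]. We show that for itemsets it is also cheap when very many do, because $K$ nearly frequent itemsets are then connected by single-item swaps. One expensive selection finds such a cluster, and the other selections need only look at neighbors. The lower bound applies the fingerprinting method of [22] to data in which the nearly optimal itemsets are numerous but far apart.

Sec. 2 recalls the privacy tools. Sec. 3 gives the structural theorem and the algorithm, and Sec. 4 the lower bounds. Sec. 5 treats other ranking problems, Sec. 6 discusses earlier work, and Sec. 7 concludes.

## 2. DIFFERENTIAL PRIVACY

Two data sets of $n$ transactions are *neighbors* if they differ in one transaction. We assume $m\ge2$, $1\le K\le U$, $0<\epsilon\le1$ and $\delta\le1/2$.

**DEFINITION 1 (DIFFERENTIAL PRIVACY; see [10, 11]).** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(T)\in O]\le e^\epsilon\Pr[\mathcal A(T')\in O]+\delta$ for all neighbors $T,T'$ and all events $O$. When $\delta=0$ it is $\epsilon$-differentially private.*

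Iterating the definition gives *group privacy*: for data sets that differ in $g$ transactions, the inequality holds with parameters $(g\epsilon,\,ge^{g\epsilon}\delta)$.

A score has *sensitivity one* if it changes by at most one between neighbors. Adding Laplace noise $Lap(\lambda)$ to such a score is $(1/\lambda)$-differentially private [10].

The *exponential mechanism* [17] samples from a fixed finite set $\mathcal R$ with weights $\exp(\text{score}/\lambda)$. For scores of sensitivity one it is $(2/\lambda)$-differentially private. It falls short of the best score by $\Delta$ or more with probability at most $|\mathcal R|e^{-\Delta/\lambda}$.

**LEMMA 1 (COMPOSITION [11]).** *Let $\epsilon_0\le1$. An adaptive sequence of $k$ steps, each $(\epsilon_0,\delta_0)$-differentially private, is $(k\epsilon_0,k\delta_0)$-differentially private. For every $\delta'>0$ it is also $(\epsilon_0\sqrt{2k\ln(1/\delta')}+2k\epsilon_0^2,\ k\delta_0+\delta')$-differentially private.*

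## 3. A PRIVATE FIM ALGORITHM

Write $c(I)$ for the number of transactions containing $I$. Let $c_j$ be the $j$-th largest count, with $c_j=-\infty$ for $j>U$. Thus $c_K=nf_K$.

**DEFINITION 2 (APPROXIMATE TOP-$K$ FIM [3]).** *An algorithm that returns $K$ distinct itemsets with estimated frequencies is $(\rho,\gamma,\eta)$-useful on $T$ if the following hold with probability at least $1-\rho$.*

1. *(Soundness) Each returned itemset has frequency at least $f_K-\gamma$.*
2. *(Completeness) Each itemset of frequency above $f_K+\gamma$ is returned.*
3. *(Accuracy) Each estimate is within $\eta$ of the truth.*

### 3.1 Clusters of frequent itemsets

Call two itemsets *adjacent* if they share $\ell-1$ items. Each itemset is adjacent to at most $\ell m$ others. For any set $Y$ of items, the itemsets contained in $Y$ form a connected graph. A *cluster* is a connected family of exactly $K$ itemsets.

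**THEOREM 1.** *Let $0<\tau<\theta\le1$. If no cluster has all its frequencies at least $\theta-\tau$, then fewer than*

$$2K\,(2K\ell m)^{2\theta\ln(1/\theta)/\tau}$$

*itemsets have frequency at least $\theta$.*

**PROOF.** Consider the graph induced by the itemsets of frequency at least $\theta-\tau$. Each of its components has fewer than $K$ members. Let $Q$ be a component containing an itemset of frequency at least $\theta$, and let $\partial Q$ consist of the itemsets outside $Q$ that are adjacent to a member of $Q$. Then $|\partial Q|\le K\ell m$, and every member of $\partial Q$ has frequency below $\theta-\tau$.

Draw $s=\lceil(\theta/\tau)\ln(2K\ell m)\rceil$ transactions uniformly with replacement, and let $Y$ be their intersection. An itemset of frequency $x$ lies in $Y$ with probability $x^s$. Let $E_Q$ be the event that $Y$ contains a member of $Q$ and no member of $\partial Q$. Then

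$$\Pr[E_Q]\ \ge\ \theta^s-K\ell m(\theta-\tau)^s\ \ge\ \theta^s\left(1-K\ell m\,e^{-s\tau/\theta}\right)\ \ge\ \theta^s/2 .$$

The itemsets contained in $Y$ are connected, so on $E_Q$ they all belong to $Q$. The events $E_Q$ are therefore disjoint, and there are at most $2\theta^{-s}$ such components. The claim follows from $s\le2(\theta/\tau)\ln(2K\ell m)$. □

The exponent has the right order. Let $m$ and $\ell\le\sqrt m$ be even. Pair up the items, and let a transaction omit each pair independently with a rational probability $\kappa\le1/2$. The itemsets made of whole pairs have frequency $\theta=(1-\kappa)^{\ell/2}$, are pairwise non-adjacent, and number at least $m^{\ell/4}$. All other itemsets have frequency at most $(1-\kappa)\theta$. So the hypothesis holds with $K=2$ and $\tau=\kappa\theta/2$, while $\theta\ln(1/\theta)/\tau\le2\ell$.

### 3.2 Cluster-based algorithm

The algorithm builds one candidate list for each alternative in Theorem 1 and keeps the best of both. The *cluster score* of an itemset is

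$$b(I)=\max_{\text{clusters }Q\ni I}\ \min_{J\in Q}c(J).$$

The following parameters do not depend on the data:

$$\Delta=\frac{\gamma n}5,\qquad \lambda=\frac{20\sqrt{K\Lambda}}{\epsilon},\qquad \bar K=\max\left\{K,\left\lfloor\frac{\rho\delta\,e^{\Delta/\lambda}}{100K^2}\right\rfloor\right\},\qquad W=\frac{24K\bar K}{\delta}.$$

**Algorithm 1** Cluster-based FIM

**Input:** Data set $T$, length $\ell$, list size $K$, and parameters $\epsilon,\delta,\rho,\gamma>0$.

1. **Preprocessing:** Use a non-private miner to find all itemsets of count above $c_K-3\Delta$. Put $\hat b(I)=\max\{b(I),c_K-3\Delta\}$ and $\psi=\max\{c_{\bar K},c_K-\Delta\}$.
2. **Seeding:** Sample one itemset $I_0$ with weights $\exp(\epsilon\hat b(I)/4)$. Set $A=\{I_0\}$.
3. **Growing:** Repeat $K-1$ times. Among the itemsets outside $A$ that are adjacent to a member of $A$, sample one with weights $e^{c(I)/\lambda}$ and add it to $A$.
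4. **Peeling:** Set $B=\emptyset$ and repeat $K$ times. Give weight $e^{c(I)/\lambda}$ to each $I\notin B$ with $c(I)>\psi$, and weight $We^{\psi/\lambda}$ to a symbol $\bot$. Sample with these weights, and add the result to $B$ unless it is $\bot$.
5. **Perturbation:** Add independent $Lap(\lambda)$ noise to the count of each member of $A\cup B$.
6. **return** the $K$ members with the largest noisy counts, together with these counts divided by $n$.

The truncation of scores comes from [3]. The **Peeling** step is a variant of the limited-domain mechanism of Durfee and Rogers [9].

#### 3.2.1 Implementation details and runtime analysis

Let $K'\ge K$ be the number of mined itemsets. Insert them into a graph in decreasing order of count. If $I$ ever lies in a component of size at least $K$, then $b(I)$ is the count of the itemset whose insertion first makes this happen. Every other itemset has $\hat b(I)=c_K-3\Delta$, so these can be sampled as a single block, as in [3].

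**Growing** inspects at most $K\ell m$ itemsets, whose counts are found by scanning $T$. **Peeling** uses only mined itemsets. With unit-cost real arithmetic and sampling, the work after mining is polynomial in $K'$, $m$ and $n$.

#### 3.2.2 Privacy Analysis

Maxima and minima of scores of sensitivity one have sensitivity one. This covers $c_j$ for $j\le U$, and also $b$, $\hat b$ and $\psi$.

**LEMMA 2.** *Each round of **Peeling** is $(2/\lambda,\ \delta/(8K))$-differentially private.*

**PROOF.** Fix $B$ and neighbors $T,T'$. Since $\psi\ge c_{\bar K}$, each data set has fewer than $\bar K$ candidates. Let $\mathcal R$ be the union of the two candidate sets. For each data set, define an auxiliary distribution on $\mathcal R\cup\{\bot\}$ that gives weight $e^{\max\{c(I),\psi\}/\lambda}$ to $I$ and weight $We^{\psi/\lambda}$ to $\bot$. The two auxiliary distributions agree pointwise within a factor $e^{2/\lambda}$.

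The actual distribution is the auxiliary one conditioned on avoiding fewer than $\bar K$ elements, each of weight $e^{\psi/\lambda}$. Their total variation distance is thus at most $\bar K/W$. The additive privacy parameter is at most $(1+e^{2/\lambda})\bar K/W\le\delta/(8K)$. □

**THEOREM 2.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

**PROOF.** **Seeding** is $(\epsilon/2)$-differentially private. At most $4K$ steps follow, each $(\epsilon_0,\delta/(8K))$-differentially private with $\epsilon_0=\epsilon/(10\sqrt{K\Lambda})$. If $\Lambda=K$, the first part of Lemma 1 gives parameters $(0.4\epsilon,\delta/2)$. Otherwise the second part, with $\delta'=\delta/2$, gives parameters at most $(\sqrt8\,\epsilon/10+0.08\epsilon,\ \delta)$. In both cases these steps together are $(\epsilon/2,\delta)$-differentially private. □

#### 3.2.3 Utility Analysis

**THEOREM 3.** *Let $R=\min\{\ell\ln m,\ (1+H(f_K)/\gamma)\ln(Km)\}$. There is an absolute constant $C$ such that Algorithm 1 is $(\rho,\gamma,\gamma/10)$-useful on $T$ whenever*

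$$n\ \ge\ \frac{C}{\epsilon\gamma}\left(\ell\ln m+\sqrt{K\Lambda}\left(R+\ln\frac1{\rho\delta}\right)\right).\tag{1}$$

**PROOF.** Since $K\le m^\ell$, we have $R\ge\frac12\ln(Km)$. By (1), $\Delta/\lambda\ge(C/100)(R+\ln(1/\rho\delta))$. For large $C$, the maximum defining $\bar K$ is therefore attained by its second term, and

$$\bar K>U\qquad\text{or}\qquad \bar K\ge2K(2K\ell m)^{10H(f_K)/\gamma}.\tag{2}$$

Consider the following four events.

- (a) $\hat b(I_0)>\max_I\hat b(I)-\Delta$.
- (b) Every round of **Growing** falls short of the best available count by less than $\Delta$.
- (c) In every round of **Peeling** in which the largest count $x$ outside $B$ is at least $\psi+\Delta$, an itemset of count above $x-\Delta$ is added.
- (d) Every Laplace variable has magnitude at most $\Delta/2$.

They fail with probability at most

$$Ue^{-\epsilon\Delta/4},\qquad K^2\ell m\,e^{-\Delta/\lambda},\qquad K(\bar K+W)e^{-\Delta/\lambda},\qquad 2Ke^{-\Delta/(2\lambda)},$$

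respectively. The third is at most $\rho/4$ by the choice of $\bar K$, and the others are at most $\rho/4$ by (1). Assume that all four events hold. Accuracy is then (d).

*Completeness.* Let $c(I)>c_K+5\Delta$, and note that $\psi\le c_K$. If $I$ were never added to $B$, then by (c) all $K$ rounds would add itemsets of count above $c_K$. There are at most $K-1$ such itemsets, so $I\in B$. By (d), its noisy count exceeds that of every candidate of count at most $c_K$. Hence $I$ is returned.

*Soundness.* By (d), it suffices to find $K$ members of $A\cup B$ with counts above $c_K-4\Delta$.

Suppose first that $c_{\bar K}\le c_K-\Delta$, so that $\psi=c_K-\Delta$. In each round of **Peeling**, some itemset outside $B$ has count at least $c_K$. By (c), $B$ ends with $K$ itemsets of count above $c_K-\Delta$.

Suppose instead that $c_{\bar K}>c_K-\Delta$. Then $\bar K\le U$, so the second alternative in (2) holds. We claim that some cluster has all its counts at least $c_K-2\Delta$. If $c_K\le2\Delta$, any cluster will do. Otherwise apply Theorem 1 with $\tau=\gamma/5$ and $\theta=f_K-\tau$. At least $\bar K$ itemsets have frequency at least $\theta$, and $\theta\ln(1/\theta)\le H(f_K)$, so the claim follows from (2).

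By (a), $\hat b(I_0)>c_K-3\Delta$. Hence $I_0$ lies in a cluster $Q$ whose counts all exceed $c_K-3\Delta$. While $|A|<K$, the connected family $Q$ meets $A$ and is not contained in it, so some member of $Q$ is available to **Growing**. By (b), every member of $A$ has count above $c_K-4\Delta$. □

## 4. LOWER BOUNDS

The lower bounds use only soundness. In this section $C$ is a sufficiently large absolute constant, $\Gamma=\gamma n$, and

$$m\ge(2K\ell)^C,\qquad 0<\delta\le\frac{\epsilon^2}{CK},\qquad \frac1n\le\phi\le1,\qquad 0<\gamma\le\frac\phi C.\tag{3}$$

Until Sec. 4.4 we fix an $(\epsilon,\delta)$-differentially private algorithm whose output is sound with probability at least $1/2$ on every data set of $n$ transactions with $f_K\le\phi$.

We first show that the cost $\ell\log m$ must be paid once. We then construct a family of itemsets that forces the second term of the upper bound, and finally treat $\delta=0$.

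### 4.1 The cost of one itemset

The first bound uses the familiar fact that a private algorithm cannot overfit random data; compare [2].

**LEMMA 3.** $\Gamma\ge\ell\ln m/(160\epsilon)$.

**PROOF.** Let $N=\lfloor2\Gamma\rfloor+1$, which is at most $\phi n$ by (3). Put $g=\lfloor1/\epsilon\rfloor$, and divide $N$ rows into $k=\lceil N/g\rceil$ blocks of at most $g$ rows. Fill each block with copies of its own random transaction, which contains each item independently with probability $e^{-5/\ell}$. Leave the other rows empty, so that $f_K\le\phi$. Let $I$ be the first itemset returned.

Suppose that $k\le\ell\ln m/10$. Each item then lies in all $N$ rows with probability at least $m^{-1/2}$. With probability at least $0.9$ there are $\ell+K$ such items, in which case $c_K=N$ and soundness gives $c(I)>N/2$. So $\mathbb E\,c(I)\ge0.225N$.

If one block is redrawn, the output is independent of that block's original transaction, which then contains $I$ with probability $e^{-5}$. By group privacy, the probability without redrawing is at most $e^{-4}+e\delta/\epsilon<0.1$. So $\mathbb E\,c(I)<0.1N$, a contradiction.

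Hence $k>\ell\ln m/10\ge2$ and $N>(k-1)g\ge\ell\ln m/(40\epsilon)$. Since $N\ge2$, we have $\Gamma\ge N/4$. □

### 4.2 A family of well-separated itemsets

Let $\Sigma=[v]\times[q]$ be a set of *symbols*. A *word* is a subset of $\Sigma$ with exactly one symbol in each position $i\in[v]$. We will label items by subsets of $\Sigma$, and write $\Sigma(I)$ for the union of the labels of the items in $I$.

**LEMMA 4.** *There is an absolute constant $C_0$ with the following property. Let $v=1$, or $v=128L$ for an integer $L\ge C_0$. Let $q\ge(2Kv)^{C_0}$, $\ell\ge2v(v-1)$ and $m\ge\ell q^{256}$. Then there are a family of words, called codewords, and a labeling of the items such that:*

1. *Any $K$ distinct codewords together contain at least $Kv/2$ symbols.*
2. *If symbols are marked independently with probability at least $2q^{-1/128}$, then with probability at least $0.9$ there are $K$ fully marked codewords.*
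3. *Every itemset has $|\Sigma(I)|\ge v$, and $I\mapsto\Sigma(I)$ is a bijection from the itemsets with $|\Sigma(I)|=v$ to the codewords.*

**PROOF.** For $v=1$, take all singletons as codewords. Use each as the label of $\ell$ items, and label the remaining items by $\Sigma$. Parts 1 and 3 are immediate, and part 2 follows from a Chernoff bound.

Now let $v=128L$. By Friedman's theorem [13], for all large $L$ there is a simple $256$-regular graph $G$ on $L$ vertices whose second eigenvalue is at most $32$, since $2\sqrt{255}<32$. By the spectral bound of [1], every vertex set $P$ has at least

$$224\,|P|\,(1-|P|/L)\tag{4}$$

outgoing edges. Identify the $v$ positions with the edges of $G$. A *view* at a vertex is a choice of one symbol for each of its $256$ edges. A word thus contains one view at each vertex.

*Sample* each view independently with probability $\pi=q^{-126}$. *Keep* a sampled view if it differs in at least $64$ positions from every other sampled view at the same vertex. The codewords are the words whose $L$ views are all kept.

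*Sparsity.* With probability at least $0.99$,

$$\text{any }N\text{ sampled views cover more than }125N\text{ symbols, for }1\le N\le2KL.\tag{5}$$

Indeed, a violation is specified by a list of $125N$ symbols and $N$ views drawn from that list. The expected number of violations of size $N$ is at most

$$(vq)^{125N}(125N)^{256N}\pi^N\le\left((2Kv)^{381}/q\right)^N,$$

and the sum over $N$ is below $0.01$ for large $C_0$.

*Part 2.* By monotonicity we may take the marking probability to be $2q^{-1/128}$. With probability at least $0.999$, every position has at least $q_0=\lceil q^{127/128}\rceil$ marked symbols. Fix exactly $q_0$ in each position, and let $Z$ count the words on these symbols whose views are all sampled. Then $\mathbb EZ=(q_0^{128}\pi)^L\ge q$.

A vertex set $P$ touches at least $128|P|$ edges. So two independent uniform words on these symbols share their views on $P$ with probability at most $q_0^{-128|P|}$. It follows that

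$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_P\left(q_0^{128}\pi\right)^{-|P|}\le(1+1/q)^L .$$

Given that all views of a word are sampled, one of them fails to be kept with probability at most $L\,2^{256}q^{63}\pi$. By the inequalities of Chebyshev and Markov, there are at least $\mathbb EZ/4\ge K$ fully marked codewords with probability at least $0.99$ over the sample and the marks. Hence the sample satisfies part 2 with probability at least $0.9$. Fix a sample that satisfies both part 2 and (5).

*Part 1.* We first bound the distance of the code, as for expander codes [20]. Let $P$ be the set of vertices at which two distinct codewords have different views. At each such vertex they differ on at least $64$ edges, and these edges stay inside $P$. So at most $192|P|$ edges leave $P$. By (4), the two codewords share at most $6L/7$ views.

Now take a nonempty family $\mathcal F$ of at most $K$ codewords, and let $N$ be the number of distinct views they use. Every symbol they use lies in at least two of these views. Call it *plain* if it lies in exactly two. Let $\beta$ count the pairs consisting of one of the $N$ views and a non-plain symbol in it. By (5),

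$$125N<\frac{256N-\beta}2+\frac\beta3,\qquad\text{so}\qquad\beta<18N .$$

Join two views when they share a plain symbol. Some component $P$ accounts for fewer than $18|P|$ of the $\beta$ pairs. A member of $\mathcal F$ that contains a plain symbol contains both views of that symbol. Hence a member $x\in\mathcal F$ that contains one view of $P$ contains them all, and we may regard $P$ as a set of vertices of $G$.

Every edge leaving $P$ carries a non-plain symbol of $x$. By (4), $224(1-|P|/L)<18$, so $|P|>0.9L$. By the distance bound, no other member of $\mathcal F$ contains a view of $P$, and therefore none contains a plain symbol of these views. There are at least $(256-18)|P|/2>v/2$ such symbols. Removing $x$ and repeating proves part 1.

*Part 3.* Create one item for each kept view, and three items for each pair of symbols in different positions. Label each item by its view or pair. The pair items penalize sets of symbols that crowd into a few positions. Put $\ell_0=3\binom v2+L\le\ell$, and create $\ell-\ell_0$ items with the empty label. This uses at most $\ell q^{256}$ items. Label the rest by $\Sigma$.

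Let $S$ be a set of at most $v$ symbols, with $n_i$ of them in position $i$. Put $D=\sum_i\binom{n_i}2$, and let $D_u$ be the same sum over the edges at a vertex $u$. Suppose that $S$ contains $N_u$ kept views at $u$. We claim that $N_u\le1+D_u$.

This is clear if $D_u=0$. In general $N_u<2L$, since $2L$ views would cover more than $v$ symbols by (5). Applying (5) again and using $n_i\le1+\binom{n_i}2$ gives $125N_u\le256+D_u$. As $N_u$ is an integer, the claim follows for $D_u\ge1$.

Thus $S$ contains at most $L+2D$ kept views. The number of items whose labels lie in $S$ is at most

$$3\left(\binom{|S|}2-D\right)+L+2D+(\ell-\ell_0)\ \le\ \ell-D .$$

It equals $\ell$ exactly when $|S|=v$, $D=0$ and $S$ contains a kept view at every vertex, that is, when $S$ is a codeword. This proves part 3. □

We call the itemsets with $|\Sigma(I)|=v$ *code itemsets*.

### 4.3 The cost of the list

**THEOREM 4.** *Assume (3). If an $(\epsilon,\delta)$-differentially private algorithm is sound with probability at least $1/2$ on all data sets of $n$ transactions with $f_K\le\phi$, then*

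$$n=\Omega\!\left(\frac{\ln m}{\epsilon\gamma}\left(\ell+\sqrt{K\Lambda}\,\min\left\{\sqrt\ell,\frac{H(\phi)}\gamma\right\}\right)\right).$$

**PROOF.** Lemma 3 gives the first term. For the second we build a data set in two parts. A fixed part forces the algorithm to return code itemsets, and a random part determines which of them are frequent.

*Parameters.* Let $v$ be the largest number of the form $1$ or $128L$, with $L\ge C_0$, that is at most

$$\max\left\{1,\ \min\left\{\sqrt{\ell/2},\ H(\phi)/(2500\gamma)\right\}\right\}.$$

Then $v=\Omega(\min\{\sqrt\ell,H(\phi)/\gamma\})$ and $v^2\le\ell$. By (3), also $v\le H(\phi)/(2500\gamma)$.

Let $C_1$ be a large absolute constant, and let $q=\lfloor m^{1/(160C_1)}\rfloor$. We choose $C$ after $C_1$, so that Lemma 4 applies and $q$ exceeds any constant needed below. Lemma 3 gives $\Gamma\ge C_1v^2\ln q/\epsilon$. Put

$$\Lambda_0=\min\left\{K,\tfrac14\ln\tfrac1\delta\right\},\qquad g=\left\lfloor\min\left\{\frac{\Lambda_0}\epsilon,\frac{\Gamma}{C_1v\ln q}\right\}\right\rfloor,\qquad k=\left\lceil\frac{100\Gamma}g\right\rceil,$$

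and let $N=gk$ and $\xi=g\epsilon$. Both terms in the definition of $g$ are at least $1/\epsilon$. Hence

$$\tfrac12\le\xi\le\Lambda_0,\qquad 100\Gamma\le N\le101\Gamma,\qquad k\ge100C_1v\ln q .$$

For $X\subseteq\Sigma$, let $t(X)$ be the transaction consisting of the items whose labels avoid $X$. It contains $I$ exactly when $X\cap\Sigma(I)=\emptyset$.

*The fixed part.* Let

$$\kappa=\max\left\{\frac1{2v},\frac{12N}{\phi n}\right\}\le\frac12,\qquad n_1=\left\lceil\frac N{\kappa(1-\kappa)^v}\right\rceil,\qquad \mu=n_1(1-\kappa)^v .$$

Then $N/\kappa\le\mu\le2N/\kappa\le\min\{4vN,\phi n/6\}$. The bound on $v$ gives $2\kappa v\le\ln(e/\phi)$, so $n_1\le\mu e^{2\kappa v}<n/2$.

Draw $n_1$ transactions $t(X)$, with each $X$ containing every symbol independently with probability $\kappa$. The number of these sets $X$ that avoid a given set of $v$ symbols has mean $\mu$. For a set of $v+1$ symbols the mean is $(1-\kappa)\mu\le\mu-N$. By Bernstein's inequality, each of these numbers deviates from its mean by more than $N/100$ with probability at most $2e^{-\Omega(N/v)}$.

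There are at most $q^{5v}$ such sets of symbols, and $N\ge100C_1v^2\ln q$. For large $C_1$ we can therefore fix a draw with no such deviation. In it, code itemsets have count within $0.01N$ of $\mu$, and all other itemsets have count at most $\mu-0.99N$.

*The random part.* Let $a=\lfloor\ln q/1000\rfloor$. For each symbol $\sigma$, draw $p_\sigma\sim\mathrm{Beta}(a,a(2v-1))$ independently. Given $p$, draw independent sets $X_1,\dots,X_k$, each containing every $\sigma$ independently with probability $p_\sigma$. Add $g$ copies of each $t(X_j)$ to the data, and pad to $n$ rows with empty transactions. The rows fit because $N\le\phi n/24$. Every count is at most $\mu+1.01N\le\phi n$, so $f_K\le\phi$.

*What soundness forces.* Mark $\sigma$ if $p_\sigma\le x$, where $x=1/(100v)$. This has probability

$$\Pr[\mathrm{Bin}(2av-1,x)\ge a]\ \ge\ (vx)^a(1-x)^{2av}\ \ge\ e^{-5a}\ \ge\ 2q^{-1/128}.$$

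By Lemma 4, there are $K$ fully marked codewords with probability at least $0.9$.

Let $\mathcal T$ be the event that, for every codeword $w$, the fraction of the $X_j$ avoiding $w$ is within $0.01$ of $\prod_{\sigma\in w}(1-p_\sigma)$. Hoeffding's inequality gives $\Pr[\neg\mathcal T]\le2q^ve^{-k/5000}\le1/q$.

Let $\mathcal G$ be the event that the output consists of code itemsets, each contained in at least $0.95k$ of the $t(X_j)$. This event is determined by the $X_j$ and the output.

Suppose that $\mathcal T$ holds and that $K$ codewords are fully marked. The corresponding itemsets each gain at least $0.98N$ from the random part, so $c_K\ge\mu+0.97N$. A sound output then has all its counts at least $\mu+0.96N$. Itemsets other than code itemsets have count at most $\mu+0.01N$, so $\mathcal G$ holds. Therefore

$$\Pr[\mathcal G\cap\mathcal T]\ge(0.9-1/q)/2\ge0.4 .$$

If the output consists of code itemsets, let $S$ be the union of their codewords, and otherwise let $S=\emptyset$. Always $|S|\le Kv$. On $\mathcal G\cap\mathcal T$, each returned codeword $w$ has $\prod_{\sigma\in w}(1-p_\sigma)\ge0.94$. Together with part 1 of Lemma 4, this gives

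$$|S|\ge Kv/2\quad\text{and}\quad\sum_{\sigma\in S}p_\sigma\le0.07K\qquad\text{on }\mathcal G\cap\mathcal T.\tag{6}$$

*The output is correlated with the data.* Following [22], put

$$Z_j=\sum_{\sigma\in S}\left(p_\sigma-\mathbf 1[\sigma\in X_j]\right).$$

Let $k_\sigma$ be the number of $X_j$ that contain $\sigma$. Given the $X_j$ and the output, $p_\sigma$ has a beta distribution with mean $(a+k_\sigma)/(2av+k)$. So $kp_\sigma-k_\sigma$ and $a(1-2vp_\sigma)$ have the same conditional mean. By (6),

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_jZ_j\Big]=a\,\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{\sigma\in S}(1-2vp_\sigma)\Big]\ge a\left(0.4\cdot0.36Kv-\frac{2Kv^2}q\right)\ge\frac{aKv}{10}.\tag{7}$$

*Privacy limits the correlation.* Let $Z_j'=\max\{Z_j,0\}$ if $\sum_{\sigma\in S}p_\sigma\le K$, and let $Z_j'=0$ otherwise. Then $0\le Z_j'\le K$. By (6), $\mathbf 1_{\mathcal G}Z_j\le Z_j'+Kv\,\mathbf 1_{\neg\mathcal T}$.

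Condition on $p$, and suppose that the algorithm is run with $X_j$ replaced by an independent copy. Then $S$ is independent of $X_j$, and the lower-tail Chernoff bound gives $\Pr[Z_j'>z]\le e^{-z^2/(2K)}$. The replacement changes at most $g$ rows. For the actual run, group privacy therefore gives

$$\Pr[Z_j'>z]\le\min\left\{1,e^{\xi-z^2/(2K)}\right\}+ge^\xi\delta .$$

Here $ge^\xi\delta\le e^{2\xi}\delta/\epsilon\le\sqrt\delta/\epsilon\le1/\sqrt K$. Integrating over $0\le z\le K$, and using $\xi\ge1/2$ and $Kv\le q$, we obtain $\mathbb E[\mathbf 1_{\mathcal G}Z_j]=O(\sqrt{K\xi})$. Comparing with (7),

$$k=\Omega\left(v\ln q\,\sqrt{K/\xi}\right).\tag{8}$$

If the minimum defining $g$ is attained by its first term, then $\xi\ge\Lambda_0/2$. Otherwise $k=O(v\ln q)$, and (8) forces $\xi=\Omega(K)$. In both cases $\xi=\Omega(\Lambda)$. Hence

$$101\,\Gamma\ \ge\ gk\ =\ \Omega\left(v\ln q\,\sqrt{K\xi}/\epsilon\right)\ =\ \Omega\left(v\ln m\,\sqrt{K\Lambda}/\epsilon\right).\qquad\square$$

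### 4.4 The case δ = 0

A standard packing argument [15] shows that the saving requires $\delta>0$.

**THEOREM 5.** *Let $m\ge(2K\ell)^C$ and $0<\gamma\le1/C$. An $\epsilon$-differentially private algorithm that is sound with probability at least $1/2$ on all data sets of $n$ transactions needs $n=\Omega(K\ell\ln m/(\epsilon\gamma))$.*

**PROOF.** Let $N=\lceil10\Gamma\rceil$. By Lemma 3 with $\phi=1$, we have $N\le11\Gamma\le n$, and $N$ is at least a large constant times $\ln(2K)$. By Hoeffding's inequality there are sets $R_1,\dots,R_K\subseteq[N]$ of size at least $0.45N$ whose pairwise intersections have size at most $0.3N$.

Given disjoint itemsets $I_1,\dots,I_K$, let row $j\le N$ be the union of those $I_i$ with $j\in R_i$, and leave the other rows empty. Any other itemset contains an unused item or meets two of the $I_i$, so its count is at most $0.3N$. The only sound output is therefore $\{I_1,\dots,I_K\}$.

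There are at least $\lfloor m/(K\ell)\rfloor^{K\ell}\ge m^{K\ell/2}$ such families, and their data sets differ in at most $N$ rows. Group privacy gives $\frac12e^{-\epsilon N}m^{K\ell/2}\le1$, which proves the claim. □

## 5. GENERAL RANKING

The proofs in Sec. 3 use only the degree and connectivity properties of adjacency. Suppose that $U$ patterns are the vertices of a connected graph of maximum degree $d\ge2$. Suppose also that, for every collection of records, the patterns supported by all of them form a connected or empty set. Then Theorem 1 holds with $d$ in place of $\ell m$. For $\gamma\le1$, Algorithm 1 is private and useful with

$$n=O\!\left(\frac1{\epsilon\gamma}\left(\ln U+\sqrt{K\Lambda}\left(\frac{\ln(Kd)}\gamma+\ln\frac1{\rho\delta}\right)\right)\right).$$

This covers itemsets with one item from each of $\ell$ categories and, by basis exchange, the bases of any matroid on the items.

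Some structure is necessary. Theorem 4 with $\ell=1$ and $m=U$ shows that ranking $U$ arbitrary counts requires $\Omega(\sqrt{K\Lambda}\ln U/(\epsilon\gamma))$ records, even when $\delta$ is as large as $\epsilon^2/(CK)$.

## 6. RELATED WORK

**Private top-$K$ selection.** The problem, the utility criterion and the truncation of scores are due to Bhaskar et al. [3]. Advanced composition [11] and one-shot mechanisms [9, 18] reduce the dependence on $K$ to $\sqrt K$, multiplied by $\log U$. Answering all itemset queries by private multiplicative weights [14] needs $\tilde O(\sqrt m\,\ell/(\epsilon\gamma^2))$ transactions, so the length is again a factor.

**Selection from few candidates.** The large margin mechanism of Chaudhuri, Hsu and Song [7] replaces $\log U$ by the logarithm of the number of near-maximizers. Durfee and Rogers [9] restrict attention to the top $\bar K$ counts, and may return fewer than $K$ elements when there is no gap. The recent unknown-domain algorithm of Dick, Joseph and Raman [8] may also return a shorter list. Our **Peeling** step belongs to this line of work. The new part is the case without a gap, where Theorem 1 supplies a cluster.

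**Using the structure of itemsets.** PrivBasis [16] works well when the top itemsets involve few items. Zeng, Naughton and Cai [23] shorten long transactions. The gains of both methods depend on the data.

Outside privacy, free-sets [5] and strongly closed sets [4] condense the frequent itemsets by discarding those whose frequency barely changes when an item is removed or added. Shah and Meinshausen [19] intersect random transactions to search for patterns. The proof of Theorem 1 is a use of dependent random choice [12]. We have not seen its statement about connected components before.

**Lower bounds.** Fingerprinting was brought to privacy by Bun, Ullman and Vadhan [6], and applied to selection in [2, 22]. The beta prior with logarithmic shape and the correlation statistic in Sec. 4.3 are from Steinke and Ullman [22]. Repeating rows to obtain the dependence on $\delta$ is from [21]. These results concern unrelated counts. Lemma 4 and the fixed part of the data set are what produce the additional factor $\min\{\sqrt\ell,H(\phi)/\gamma\}$ for itemsets.

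## 7. CONCLUSIONS

At fixed accuracy, the costs of pattern length and list size add under $(\epsilon,\delta)$-differential privacy and multiply under $\epsilon$-differential privacy. For long itemsets, the multiplier of $\sqrt{K\Lambda}$ is $\Theta(f_K\ln(e/f_K)/\gamma)$, whatever their length.

The improvement is asymptotic, and it begins only when $\ell$ exceeds this quantity. We have not optimized constants or run experiments. When $\ell<(H(\phi)/\gamma)^2$, our bounds place the multiplier between $\sqrt\ell$ and $\min\{\ell,H(\phi)/\gamma\}$, and we do not know its true value. A version of Lemma 4 with $\ell=O(v)$ would show that Algorithm 1 is optimal in that range too.
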